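# Mixtures of Geodesic Factor Analyzers on Symmetric Spaces of Any Rank: Identifiability and Root-$n$ Estimation under Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the clusters in a mixture of geodesic factor analyzers (MGFA) are determined by the law of the data. We attach an explicit index $\ell$ to each symmetric space of compact or noncompact type, and show that neither the factor law nor the noise law needs to be known when the latent dimension satisfies $2q<\ell$. In noncompact type, we identify the number of clusters, their weights, their latent laws, and an arbitrary isotropic noise law for each cluster. In compact type, we identify the number of clusters and their latent laws under a spectral condition on the noise, and the bound $2q<\ell$ is sharp. For Gaussian factors in noncompact type, we estimate locations and loadings with mean squared error $O(1/n)$ under every isotropic noise. Finally, on $r\times r$ positive definite matrices with $2q<r-1$, the original MGFA model is identifiable at every parameter value. Outside an explicit null set, its maximum likelihood estimator recovers the parameters as fast as the density.

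**Keywords:** manifold-valued data; symmetric spaces; mixture models; identifiability; blind deconvolution

## 1 Introduction

Covariance matrices, subspaces, directions and planar shapes are all points of Riemannian symmetric spaces. To cluster such data, Chen et al. (2026) proposed MGFA. In each cluster a latent point $\mathrm{Exp}_\alpha(Vz)$, with $z\sim\mathcal N(0,I_q)$, is perturbed by radial noise from a known family. They proved that the maximum likelihood estimator (MLE) of the density converges at rate $n^{-1/2}\log n$. They left open whether the parameters are identifiable and can be estimated at that rate. They also asked when fitted clusters are real subgroups, and their simulations suggest that the noise family matters little.

This paper addresses these questions on symmetric spaces of arbitrary rank. We assume only that $2q<\ell$ for an index $\ell$ of the space. For symmetric positive definite (SPD) matrices and for Grassmannians, $\ell$ grows linearly in the matrix size. There are three contributions.

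First, we prove that the eigenfunctions of a single high frequency separate any finite family of measures of dimension at most $q$. Isotropic noise acts on these functions by a scalar. Its law therefore drops out of the identifiability problem.

Second, we deduce identifiability when every cluster has its own unknown factor law and its own unknown noise law. The closest result is that of Chakraborty and Nguyen (2026), who treat nonparametric latent laws on affine subspaces of $\mathbb R^m$ with noise from a given parametric family. Gassiat et al. (2022) and Capitao-Miniconi et al. (2023) allow one unknown Euclidean noise law with independent blocks. Unknown component shapes have also been studied for a few clusters on the line and the circle (Hunter et al., 2007; Lacour and Pham Ngoc, 2021). On curved spaces, the earlier results known to us take the noise family as given. They concern exponential-family mixtures (Kent, 1983), deconvolution (Kim and Richards, 2011), or a single radial distribution (Chen, 2024).

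Third, we obtain parameter rates in nonpositive curvature. We give a root-$n$ estimator that uses no noise model, together with a consistent choice of the numbers of clusters and factors. We also prove the inverse bound that turns the density rate of Chen et al. (2026) into a parameter rate.

## 2 Preliminaries

Section 2.1 defines the index $\ell$, and Section 2.2 recalls the harmonic analysis that we need. The standard facts quoted here are in Helgason (1984, 2008).

### 2.1 Riemannian symmetric spaces

Let $\mathcal M=G/H$ be a symmetric space of compact or noncompact type, with distance $d$. Here $G$ is the identity component of the isometry group, and $H$ is the stabilizer of a point $o$. Write $\mathfrak g=\mathfrak h\oplus\mathfrak p$ with $\mathfrak p=T_o\mathcal M$, and write $s_y$ for the geodesic symmetry at $y$.

Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ and positive roots $\beta\in\mathfrak a$ with multiplicities $m_\beta$. Put $\rho=\frac12\sum_{\beta>0}m_\beta\beta$. In compact type these data are those of the noncompact dual. The *isotropy index* is

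$$
\ell=\ell(\mathcal M)=\min\Big\{\min_{y\ne o}\dim(Hy),\ \min_{0\ne v\in\mathfrak a}\frac{\sum_{\beta>0}m_\beta|\langle\beta,v\rangle|}{\max_{\beta>0}|\langle\beta,v\rangle|}\Big\}.
$$

| Space | $\ell$ |
|---|---|
| $r\times r$ SPD matrices of determinant one | $r-1$ |
| Grassmannian of $k$-planes in $\mathbb R^r$, $2\le k\le r/2-1$ | $r-3$ |
| $\mathbb H^m$ and $\mathbb{RP}^m$, $m\ge2$ | $m-1$ |
| Shape space $\mathbb{CP}^m$, $m\geq2$ | $m$ |

A sphere has $\ell=0$, because $H$ fixes the antipode of $o$. The results apply to spherical data after projection to $\mathbb{RP}^m$.

### 2.2 Harmonic analysis

In noncompact type, let $G=N\exp(\mathfrak a)H$ be the Iwasawa decomposition, and define $A(y)\in\mathfrak a$ by $y\in N\exp(A(y))o$. For $\lambda\in\Lambda=\mathfrak a$, put
$$e_\lambda(y)=\exp\langle i\lambda+\rho,A(y)\rangle .$$

In compact type, $\Lambda$ is the set of spherical highest weights, which are the dominant points of a lattice in $\mathfrak a$. The function $e_\lambda$ is the highest weight vector in $L^2(\mathcal M)$ with $e_\lambda(o)=1$. It satisfies $e_{\lambda+\lambda'}=e_\lambda e_{\lambda'}$, and near $o$ it is the analytic continuation of $e^{-\langle\lambda,A\rangle}$ from the dual.

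In both cases, if $t=|\lambda|\to\infty$ and $\lambda/t\to\bar\lambda$, then

$$
e_\lambda(\mathrm{Exp}_o(w/t))\to e^{i\langle\bar\lambda,w\rangle}\quad\text{in }C^1_{\rm loc}(\mathfrak p). \tag{1}
$$

Let $\mathcal E_\lambda$ be the span of the $G$-translates of the functions

$$
u(y)=\int_H e_\lambda(h^{-1}y)\chi(h)\,dh,\qquad \chi\in C^\infty(H). \tag{2}
$$

These are bounded, since $\int_H|e_\lambda(h^{-1}y)|^2dh\le1$. In noncompact type the translates are again of the form (2). The choice $\chi=1$ gives the spherical function $\varphi_\lambda$.

For a finite $H$-invariant measure $\kappa$, put $\hat\kappa(\lambda)=\int\varphi_\lambda\,d\kappa$. For $y=go$, put $\kappa_y=g_\#\kappa$. The mean value property reads

$$
\int u\,d\kappa_y=\hat\kappa(\lambda)\,u(y),\qquad u\in\mathcal E_\lambda. \tag{3}
$$

The transform $\hat\kappa$ determines $\kappa$. In noncompact type, the Helgason–Johnson theorem gives $|\varphi_\lambda|\le1$ whenever $\operatorname{Im}\lambda$ lies in the convex hull of the Weyl orbit of $\rho$. Thus $\hat\kappa$ is continuous on this tube and holomorphic inside it. In particular, $\hat\kappa$ is real-analytic on $\mathfrak a$ without any moment assumption.

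## 3 Mixtures of geodesic factor analyzers with unknown noise

### 3.1 Model

An *isotropic noise law* is an $H$-invariant probability measure $\kappa$. Examples are all Riemannian radial distributions, heat kernels, and Wishart noise normalized to determinant one. Write $\mu*\kappa=\int\kappa_y\,\mu(dy)$.

Call a finite measure $\mu$ *$q$-thin* if it satisfies two conditions:

- $\mu=\sum_{p=0}^q\mu^{(p)}$, where $\mu^{(p)}$ is carried by countably many $p$-dimensional $C^1$ submanifolds and is absolutely continuous for Hausdorff measure $\mathcal H^p$;
- $\int e^{c\,d(o,y)}\mu(dy)<\infty$ for all $c$.

We study the mixtures

$$
P=\sum_{k=1}^K\omega_k\,\mu_k*\kappa_k, \tag{4}
$$

with weights $\omega_k>0$, $q$-thin probability measures $\mu_k$, and isotropic noise laws $\kappa_k$.

A *geodesic factor law* is the law of $\mathrm{Exp}_\alpha Z$, where $Z$ has an arbitrary Lebesgue density on a subspace $W\subset T_\alpha\mathcal M$ and has all exponential moments. Its *factor set* is $S=\mathrm{Exp}_\alpha W$. It is $q$-thin when $\dim W\le q$, because $\mathrm{Exp}_\alpha|_W$ is analytic and almost everywhere an immersion.

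We call (4) a *semiparametric MGFA* if the $\mu_k$ are geodesic factor laws with distinct factor sets. The sets may intersect, be nested, or fail to be closed. Distinctness is the analogue of Assumption A of Chakraborty and Nguyen (2026). Without it, any cluster could be split in two.

For *Gaussian factors* $Z\sim\mathcal N(0,\Sigma)$, with $\Sigma=VV^\top$ of rank at most $q$, write $\eta=(\alpha,\Sigma)$ and denote the latent law by $\mu_\eta$. The original MGFA has Gaussian factors and Riemannian Gaussian noise $\kappa^\sigma\propto e^{-d^2(o,\cdot)/2\sigma^2}$. Its parameter is $\Upsilon=\{\omega_k,\eta_k,\sigma_k\}_{k=1}^K$.

A parameter is *regular* if the weights are positive, every $\Sigma_k$ has rank $q$, and the factor sets are distinct. Irregular parameters form a null set.

We measure errors by

$$
\delta(\boldsymbol\eta,\boldsymbol\eta^*)=\min\sum_{k=1}^K\big\{d(\alpha_k,\alpha_k^*)+\|\Sigma_k-\Sigma_k^*\|\big\}.
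$$

The minimum is over relabelings, and $\Sigma_k$ is first moved to $\alpha_k^*$ by parallel transport. For $\delta(\Upsilon,\Upsilon^*)$, add $|\omega_k-\omega_k^*|+|\sigma_k-\sigma_k^*|$ to each summand.

### 3.2 Estimator

Let $\mathcal M$ be of noncompact type. For a finite measure $\nu$ and $t>0$, define $\tilde\nu_t\in L^2(H)$ by the Bochner integral $\tilde\nu_t(h)=\int e_{t\rho}(h^{-1}y)\,\nu(dy)$. Put

$$
D(\boldsymbol\eta;\nu)^2=\int_0^\infty\min_{a\in\mathbb C^K,\ |a_k|\le1}\Big\|\tilde\nu_t-\sum_{k=1}^Ka_k\,\tilde\mu_{\eta_k,t}\Big\|^2e^{-t}\,dt .
$$

The coefficients $a_k$ absorb the weights and the noise at each frequency. Fourier contrasts were used for a similar purpose on the line by Butucea and Vandekerkhove (2014).

Let $\Theta_{K,q}$ be the compact set of $K$-tuples with $\operatorname{rank}\Sigma_k\le q$ and with $d(o,\alpha_k)$ and $\operatorname{tr}\Sigma_k$ bounded by a fixed constant. The estimator $\hat{\boldsymbol\eta}$ minimizes $D(\cdot\,;P_n)$ over $\Theta_{K,q}$, where $P_n$ is the empirical measure of $n$ independent observations.

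## 4 Theory

Throughout, $\mathcal C\subset\mathfrak a$ is a sufficiently narrow closed cone with $\rho$ in its interior. It is fixed in Lemma S.1. Complete proofs are in the Appendix.

### 4.1 Separation at a single frequency

A $q$-thin measure $\mu$ has a tangent space $W_x$ at $\mu$-almost every $x$. A *layer* over $\mu$ is a pair $(f,X)$, where $f$ is a complex function, $X$ is a complex vector field with $X(x)\perp W_x$, and $(|f|+|X|)\mu$ has all exponential moments. It acts on test functions by

$$
u\mapsto\int\big(fu+\langle X,\nabla u\rangle\big)\,d\mu .
$$

Layers with $X=0$ are complex measures. The field $X$ appears when a factor set moves. In compact type we consider only $X=0$.

**Theorem 4.1.** *Let $2q<\ell$, let $\mu$ be $q$-thin, and let $\mathcal V$ be a finite-dimensional space of layers over $\mu$. For every sufficiently large $\lambda\in\mathcal C\cap\Lambda$, the only element of $\mathcal V$ that annihilates $\mathcal E_\lambda$ is zero.*

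*Proof sketch.* We test against an eigenfunction centered at a typical point $x$. It decays like $(1+|\lambda|\,d(x,\cdot))^{-\ell/2}$, which is integrable in dimension $q$. Only a neighborhood of $x$ of size $1/|\lambda|$ therefore contributes. The limiting contribution is governed by the density at $0$ of the projection of an $H$-orbit onto $W_x$.

In rank one the orbit is a sphere, and this density is plainly positive. In higher rank, an orbit can miss a subspace of small codimension altogether. We show that orbits near $H\rho$ do not, using the Bruhat decomposition and Brouwer's theorem. ∎

### 4.2 Identifiability

On a compact space, uniform noise erases the latent law, so some condition is needed. Call $\kappa$ *rich* if $\hat\kappa(\lambda)\ne0$ for infinitely many $\lambda\in\mathcal C\cap\Lambda$. The law $\kappa^\sigma$ is rich for all but countably many $\sigma$, because each $\hat\kappa^\sigma(\lambda)$ is analytic in $\sigma$ and tends to $1$ as $\sigma\to0$.

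**Theorem 4.2.** *Let $2q<\ell$, and consider two representations (4) of the same law $P$, with any numbers of components.*

*(i) In noncompact type, the measure $\sum_k\omega_k\,\mu_k\otimes\kappa_k$ is the same for both. In particular, $P$ determines the joint law of the latent point and the observation.*

*(ii) In noncompact type, if both are semiparametric MGFA, then they have the same $K$ and, up to order, the same $(\omega_k,S_k,\mu_k,\kappa_k)$.*

*(iii) In compact type, if both are semiparametric MGFA with rich noise laws, then they have the same $K$ and, up to order, the same $(S_k,\mu_k)$.*

The weights cannot be added to (iii), since uniform noise can be moved from one cluster to another. The bound on $q$ cannot be relaxed in general either.

**Proposition 4.3.** *For every $q\ge1$, conclusion (iii) fails on $\mathbb{RP}^{2q+1}$, where $2q=\ell$. It already fails for $K=1$ and smooth positive noise densities.*

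### 4.3 Parameter estimation

With Gaussian factors, identifiability no longer requires distinct factor sets. We also allow a Euclidean factor. This covers the space of $r\times r$ SPD matrices with the affine-invariant metric, for which the hypothesis below reads $2q<r-1$.

**Theorem 4.4.** *Let $\mathcal M=\mathbb R^{m_0}\times\mathcal M_0$, where $\mathcal M_0$ is of noncompact type and $2q<\ell(\mathcal M_0)$. Assume Gaussian factors.*

*(i) If $m_0=0$ and the noise laws are arbitrary isotropic laws, then $P$ determines $\sum_k\omega_k\,\delta_{\eta_k}\otimes\kappa_k$.*

*(ii) For any $m_0$, the original MGFA is identifiable: $P_\Upsilon$ determines $\sum_k\omega_k\,\delta_{(\eta_k,\sigma_k)}$.*

*(iii) Let $\Xi$ be a compact set of $K$-component parameters of the original MGFA, and let $\Upsilon^*\in\Xi$ be regular. There is a constant $C$ such that*
$$\delta(\Upsilon,\Upsilon^*)\le C\,\|P_\Upsilon-P_{\Upsilon^*}\|_{\rm TV}\qquad\text{for all }\Upsilon\in\Xi .$$

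Chen et al. (2026, Section 4) prove that the MLE over their compact parameter set has Hellinger error $O_P(n^{-1/2}\log n)$. Part (iii) then gives
$$\delta(\hat\Upsilon,\Upsilon^*)=O_P(n^{-1/2}\log n).$$
The last theorem removes both the logarithm and the noise model.

**Theorem 4.5.** *Let $\mathcal M$ be of noncompact type with $2q<\ell$. Let $P$ have Gaussian factors, a regular parameter $\boldsymbol\eta^*\in\Theta_{K,q}$, and arbitrary isotropic noise laws. There is a constant $C$, depending on $P$ and $\Theta_{K,q}$, such that*
$$\mathbb E\,\delta(\hat{\boldsymbol\eta},\boldsymbol\eta^*)^2\le C/n\qquad\text{for all }n\ge1.$$

*Moreover, let $(\hat K,\hat q)$ be the lexicographically smallest pair with $2\hat q<\ell$ and $\min_{\Theta_{\hat K,\hat q}}D(\cdot\,;P_n)\le\sqrt{\log n/n}$. Then $(\hat K,\hat q)=(K,q)$ with probability tending to one.*

## 5 Discussion

When $2q<\ell$, the clusters of an MGFA belong to the data distribution itself. They do not depend on a choice of factor law or isotropic noise family. The question of Chen et al. (2026) concerns all homogeneous spaces, and several parts of it are not settled here.

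- **More factors.** We do not treat $2q\ge\ell$, which includes one factor on $3\times3$ SPD matrices. On SPD and hyperbolic spaces, Theorem 4.2(i) fails at $q=\ell$, because the uniform law on a smallest $H$-orbit is both a latent law and a noise law. The range $\ell/2\le q<\ell$ is undecided there.
- **Rates.** Our constants are not explicit. We prove no parameter rates in compact type or at irregular parameters.
- **Nonsymmetric spaces.** On Stiefel manifolds, isotropic noise acts on each frequency by a matrix, so (3) is not available.

# Appendix

Constants $c,C>0$ may change from line to line. We write $\Pi_W$ for the orthogonal projection onto $W$.

## S.1 Geometric lemmas

### S.1.1 Projections of isotropy orbits

**Lemma S.1.** *Let $2q<\ell$. There is a closed cone $\mathcal C$, with $\rho$ in its interior and $\mathcal C\setminus\{0\}$ in the open Weyl chamber, that has the following property. Let $0\ne\lambda\in\mathcal C$, let $W\subset\mathfrak p$ have dimension at most $q+1$, and let $h$ be Haar distributed on $H$. Then the law of $\Pi_Wh\lambda$ dominates a positive multiple of Lebesgue measure on a ball about $0$ in $W$.*

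*Proof.* After passing to the dual and to the identity component of $H$, we may assume noncompact type. For $\lambda$ in the open chamber, $\mathcal O=H\lambda$ is the full flag manifold of $G$, so $G$ acts on it. We use two standard facts (Duistermaat et al., 1983, Sections 3–4).

- For $v\in\mathfrak p$ and $\xi\in\mathcal O$, the function $s\mapsto\langle e^{sv}\xi,v\rangle$ is nondecreasing.
- Let $v$ lie in the closed chamber, and let $\xi$ lie in the Bruhat cell $\bar N\cdot\mathsf w\lambda$ of a Weyl group element $\mathsf w$. Then this function tends to $\langle\mathsf w\lambda,v\rangle$. The cell has codimension $n(\mathsf w)=\sum_{\beta>0,\ \mathsf w^{-1}\beta<0}m_\beta$.

**Step 1.** We have $\mathsf w\rho=\rho-\sum_{\beta>0,\ \mathsf w^{-1}\beta<0}m_\beta\beta$. If $n(\mathsf w)\le q$ and $v\ne0$ lies in the closed chamber, then
$$\langle\mathsf w\rho,v\rangle\ge(\ell/2-q)\max_{\beta>0}\langle\beta,v\rangle>0 .$$
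By compactness, we can choose $\mathcal C$ so narrow that $\langle\mathsf w\lambda,v\rangle>0$ for the same $\mathsf w,v$ and all $0\ne\lambda\in\mathcal C$.

**Step 2.** Let $E$ be the set of pairs $(v,\xi)$, with $v$ a unit vector of $W$ and $\xi\in\mathcal O$, for which $\lim_{s\to\infty}\langle e^{sv}\xi,v\rangle\le0$. Every $v$ can be moved into the closed chamber by $H$. The second fact above therefore shows that $E$ is semialgebraic.

By Step 1, the fiber of $E$ over each $v$ has codimension at least $q+1$ in $\mathcal O$. Since $v$ ranges over a sphere of dimension at most $q$, we get $\dim E<\dim\mathcal O$. Hence some $\xi_0$ occurs in no pair of $E$.

Monotonicity and compactness now give $R,\epsilon>0$ and a neighborhood $O$ of $\xi_0$ such that $\langle e^{Rv}\xi,v\rangle>\epsilon$ for all unit $v\in W$ and all $\xi\in O$.

**Step 3.** For $\xi\in O$, consider the map $v\mapsto\Pi_We^v\xi$ on the ball of radius $R$ in $W$. By Step 2 and Brouwer's theorem, its image contains the ball of radius $\epsilon$. These maps are uniformly Lipschitz. For a Borel subset $B$ of the smaller ball, it follows that
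$$
c|B|\le\int_O\big|\{v\in W:|v|\le R,\ \Pi_We^v\xi\in B\}\big|\,d\xi\le C\operatorname{vol}\{\xi\in\mathcal O:\Pi_W\xi\in B\}.
$$
The second inequality uses Fubini's theorem and the bounded Jacobians of $e^{-v}$ on $\mathcal O$. ∎

### S.1.2 Decay of eigenfunctions

On bounded sets, sharp bounds for $\varphi_\lambda$ are due to Duistermaat et al. (1983) and Marshall (2016). We need a cruder bound that holds on the whole space.

**Lemma S.2.** *Fix $\chi$, and let $u$ be given by (2) with $\lambda\in\mathcal C\cap\Lambda$ and $t=|\lambda|\ge1$. Put $R=d(o,y)$. In noncompact type,*
$$|u(y)|+t^{-1}|\nabla u(y)|\le Ce^{CR}(1+tR)^{-\ell/2}.$$
*In compact type, $|\varphi_\lambda(y)|$ satisfies the same bound.*

*Proof.* Fix an integer $j>\ell$. We first record three facts.

Let $\psi$ be a real function on $H$ with $\|\psi\|_{C^{j+1}}\le1$, and let $\tau>0$. Then
$$
\Big|\int_He^{i\tau\psi}b\,dh\Big|\le C\|b\|_{C^j}\int_H(1+\tau|\nabla\psi|^2)^{-j}dh. \tag{S.1}
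$$
This is trivial for $\tau\le1$. Otherwise put $\Omega=1+\tau|\nabla\psi|^2$, and integrate by parts $j$ times with the operator $\Omega^{-1}(1-i\nabla\psi\cdot\nabla)$, which fixes $e^{i\tau\psi}$. We have $|\nabla\psi|\le(\Omega/\tau)^{1/2}$, and each derivative costs at most a factor $C(\tau/\Omega)^{1/2}$. Each integration by parts thus gains $\Omega^{-1}$.

Next, let $\Gamma(h,y)$ be smooth and vector-valued, with $y$ in a compact set. Suppose that $D_h\Gamma$ has rank at least $\ell$ at every zero. By the implicit function theorem, $\{h:|\Gamma|\le\epsilon\}$ has measure at most $C\epsilon^\ell$, uniformly in $y$. Hence
$$
\int_H(1+\tau|\Gamma|^2)^{-j}dh\le C(1+\tau)^{-\ell/2}. \tag{S.2}
$$

Finally, let $\pi$ be a finite-dimensional spherical representation with highest weight $\lambda_0$ and unit highest weight vector $\mathsf v$. In noncompact type, the Iwasawa decomposition gives
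$$
\|\pi(g^{-1})\mathsf v\|^2=e^{-2\langle\lambda_0,A(go)\rangle}. \tag{S.3}
$$

**Noncompact $\mathcal M$.** Put $\bar\lambda=\lambda/t$, $y=\mathrm{Exp}_ow$ and $\psi(h)=\langle\bar\lambda,A(h^{-1}y)\rangle$. Both $u(y)$ and the components of $t^{-1}\nabla u(y)$ have the form $\int e^{it\psi}b\,dh$. Applying (S.3) to a basis of weights gives
$$\|\psi\|_{C^{j+1}}\le Q:=CRe^{CR},\qquad\|b\|_{C^j}\le Ce^{CR}.$$

Write $h^{-1}y=\mathsf n\mathsf a\,o$ in Iwasawa coordinates. The derivative of $\psi$ along $Z\in\mathfrak h$ is $\pm B(\mathrm{Ad}(\mathsf n)\bar\lambda,Z)$, where $B$ is the invariant form that extends the metric. The map $\log\mathsf n\mapsto\mathrm{Ad}(\mathsf n)\bar\lambda-\bar\lambda$ is a diffeomorphism of $\mathfrak n$, and $\mathfrak n$ projects injectively to $\mathfrak h$. Hence $|\nabla\psi|\ge c\min\{1,|\log\mathsf n|\}$, uniformly in $\bar\lambda$.

The map $\mathrm{Log}_o$ is $1$-Lipschitz and $|\log\mathsf a|\le R$, so
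$$\operatorname{dist}(h^{-1}w,\mathfrak a)\le\min\{R,\ d(\mathsf n\mathsf a\,o,\mathsf a\,o)\}\le Ce^{CR}\min\{1,|\log\mathsf n|\}.$$
Therefore $|\nabla\psi|\ge cRe^{-CR}|\Gamma(h,w/R)|$, where $\Gamma(h,v)=\Pi_{\mathfrak a^\perp}h^{-1}v$ for unit vectors $v$.

Orbits meet $\mathfrak a$ orthogonally, so $D_h\Gamma$ has rank $\dim(Hv)\ge\ell$ at its zeros. Apply (S.1) to $\psi/Q$ with $\tau=tQ$, and then apply (S.2). The result is at most $Ce^{CR}(1+tRe^{-CR})^{-\ell/2}$, which gives the claim.

**Compact $\mathcal M$.** Theorem 1.6 of Marshall (2016) states that, for $v$ in a fixed ball about $0$ in $\mathfrak a$ and $\lambda/t$ in a compact regular set,
$$|\varphi_\lambda(\mathrm{Exp}_ov)|\le C\prod_{\beta>0}(1+t|\langle\beta,v\rangle|)^{-m_\beta/2}.$$
Since $1+sx\ge(1+x)^s$ for $0\le s\le1$, the definition of $\ell$ gives the claim for $R\le r_0$, with some $r_0>0$.

Now let $R\ge r_0$. Analytic continuation of (S.3) gives
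$$|e_{\lambda_0}(y)|^2=|\langle\pi(s_ys_o)\mathsf v,\mathsf v\rangle|\le1\qquad(\lambda_0\in\Lambda).$$
Fix $\lambda_0$ in the open chamber. The line $\mathbb C\mathsf v$ and the vector $\lambda_0$ have the same stabilizer in $G$. Hence $1-|\langle\pi(g)\mathsf v,\mathsf v\rangle|\ge c|\mathrm{Ad}(g)\lambda_0-\lambda_0|^2$.

Every large $\lambda\in\mathcal C\cap\Lambda$ equals $k\lambda_0+\lambda'$ with $\lambda'\in\Lambda$ and an integer $k\ge ct$. Writing $\theta_y=\mathrm{Ad}(s_y)$ and $\xi=h\lambda_0$, we obtain
$$|e_\lambda(h^{-1}y)|\le e^{-ct|\Gamma(h,y)|^2},\qquad\Gamma(h,y)=\xi+\theta_y\xi .$$

It remains to check the rank condition for (S.2). At a zero of $\Gamma$, the element $s_ys_o$ centralizes the regular vector $\xi$, and hence all of $h\mathfrak a$. So $h\mathfrak a$ is maximal abelian in the $(-1)$-eigenspace of $\theta_y$.

The derivative of $\Gamma$ along $Z\in\mathfrak h$ is $[Z-\theta_yZ,\xi]$. If it vanishes, then $Z-\theta_yZ\in h\mathfrak a$. This vector is also orthogonal to $h\mathfrak a$, because $Z\perp\mathfrak p$. Thus $Z=\theta_yZ$, which means that $Z$ fixes $y$. The rank is therefore $\dim(Hy)\ge\ell$, and (S.2) gives $|\varphi_\lambda(y)|\le Ct^{-\ell/2}$. ∎

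### S.1.3 Distinct factor sets

**Lemma S.3.** *Geodesic factor laws with distinct factor sets are mutually singular. This also holds on $\mathbb R^{m_0}\times\mathcal M_0$.*

*Proof.* Suppose that two laws, with data $(\alpha,W)$ and $(\alpha',W')$, are not mutually singular. Then $\dim W=\dim W'$. Two embedded analytic patches of the factor sets meet in positive measure, and so coincide near some point. This gives an open set $O\subset W$ and an analytic local diffeomorphism $\psi:O\to W'$ with $\mathrm{Exp}_{\alpha'}\psi(v)=\mathrm{Exp}_\alpha v$.

It suffices to continue $\psi$, with values in $W'$, along every line that meets $O$. This gives $S\subset S'$, and $S=S'$ follows by symmetry. In nonpositive curvature, $\mathrm{Log}_{\alpha'}\circ\mathrm{Exp}_\alpha$ is such a continuation.

In compact type, take $\alpha'=o$. Shrink $O$ so that no two eigenvalues of $2\,\mathrm{ad}\,\psi(v)$ differ by a nonzero element of $2\pi i\mathbb Z$. This is possible because the exceptional set in $W'$ is closed and meets each ray discretely.

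Along a line $v(s)$, the matrices $\theta_{\mathrm{Exp}_\alpha v(s)}\theta_o$ are orthogonal and analytic in $s\in\mathbb R$. By Rellich's theorem (Kato, 1976, Theorem II.1.10), they equal $\sum_je^{i\vartheta_j(s)}E_j(s)$, with phases and eigenprojections analytic on $\mathbb R$.

For $v(s)\in O$, these matrices also equal $\exp(2\,\mathrm{ad}\,\psi(v(s)))$. After shifting the phases by multiples of $2\pi$, we therefore have
$$2\,\mathrm{ad}\,\psi(v(s))=\sum_ji\vartheta_j(s)E_j(s)$$
on an interval. The right side is analytic on $\mathbb R$, so it stays in the linear space $\mathrm{ad}\,W'$. It defines the required continuation. ∎

## S.2 Proof of Theorem 4.1

Reading a density on a submanifold from high frequencies is in the spirit of Agmon and Hörmander (1976).

Suppose that nonzero $(f_n,X_n)\in\mathcal V$ annihilate $\mathcal E_{\lambda_n}$, where $\lambda_n\in\mathcal C\cap\Lambda$ and $t_n=|\lambda_n|\to\infty$. The functions $f_n$ and the fields $X_n$ lie in fixed finite-dimensional spaces. After rescaling and passing to a subsequence,
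$$(f_n,t_nX_n)\to(f,X)\ne0,\qquad\lambda_n/t_n\to\bar\lambda\in\mathcal C.$$

**Step 1: a typical point.** For $\mu$-almost every $x$, there are $p\le q$, a $p$-dimensional subspace $W=W_x$ and a constant $c_x>0$ such that
$$t^p\,(t\,\mathrm{Log}_x)_\#\mu\to c_x\,\mathrm{Leb}_W\quad\text{vaguely as }t\to\infty .$$
This follows by differentiating $\mu$ with respect to $\mathcal H^p$ on each of the countably many submanifolds (Ambrosio et al., 2000, Theorem 2.22).

Choose such an $x$ with $(f(x),X(x))\ne0$ and $X(x)\perp W$. We also require $x$ to be a $\mu$-Lebesgue point for bases of the two finite-dimensional spaces. Move $x$ to $o$ by an element of $G$.

Put $L(\xi)=f(x)+i\langle X(x),\xi\rangle$. Let $u_n$ be the function (2) with $\lambda=\lambda_n$ and $\chi(h)=\overline{L(h\bar\lambda)}$. In compact type $X=0$, so $u_n$ is a multiple of $\varphi_{\lambda_n}$. By assumption,
$$
0=t_n^p\int\big(f_nu_n+\langle t_nX_n,t_n^{-1}\nabla u_n\rangle\big)\,d\mu. \tag{S.4}
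$$

**Step 2: the limit.** Let $\Phi$ be the sum of the absolute values of the basis elements. The choice of $x$ and the exponential moments give
$$\int_{B(x,r)}e^{Cd(x,\cdot)}\Phi\,d\mu\le C'r^p\qquad\text{for all }r>0.$$
By Lemma S.2 and a dyadic decomposition, the region $d(x,\cdot)>M/t_n$ contributes at most $CM^{p-\ell/2}$ to (S.4). This tends to $0$ as $M\to\infty$, uniformly in $n$.

On the remaining ball we use (1) and Step 1. Letting $n\to\infty$ and then $M\to\infty$ gives
$$
\int_WF(w)\,dw=0,\qquad F(w)=\int_He^{i\langle h\bar\lambda,w\rangle}|L(h\bar\lambda)|^2\,dh .
$$
Lemma S.2 also gives $|F(w)|\le C(1+|w|)^{-\ell/2}$, so $F\in L^1(W)$.

**Step 3: positivity.** The function $F$ is the Fourier transform of the positive measure $\gamma$ on $W$ obtained by pushing $|L(h\bar\lambda)|^2dh$ forward under $h\mapsto\Pi_Wh\bar\lambda$. By Fourier inversion, $\gamma$ has a continuous density that vanishes at $0$. Hence $\gamma(B_\epsilon)=o(\epsilon^p)$.

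On the other hand, the real or the imaginary part of $L$ is a nonzero affine function $b+\langle\zeta,\cdot\rangle$ with $\zeta\perp W$. Apply Lemma S.1 to $W'=W+\mathbb R\zeta$. For some $\epsilon_0>0$ and all small $\epsilon$,
$$
\gamma(B_\epsilon)\ge c\int_{\{z\in W':\,|z|<\epsilon_0,\ |\Pi_Wz|<\epsilon\}}(b+\langle\zeta,z\rangle)^2dz\ge c'\epsilon^p .
$$
This is a contradiction. ∎

## S.3 Proofs for Section 4.2

### S.3.1 Proof of Theorem 4.2

Mark the second representation with primes. All the latent laws are layers with $X=0$ over their sum, which is $q$-thin. By (3) and Theorem 4.1,
$$
\sum_k\omega_k\hat\kappa_k(\lambda)\,\mu_k=\sum_j\omega_j'\hat\kappa_j'(\lambda)\,\mu_j' \tag{S.5}
$$
for all large $\lambda\in\mathcal C\cap\Lambda$.

(i) Evaluate (S.5) on a Borel set $B$. The invariant signed measure
$$\sum_k\omega_k\mu_k(B)\kappa_k-\sum_j\omega_j'\mu_j'(B)\kappa_j'$$
then has a transform that vanishes on an open subset of $\mathfrak a$. The transform is real-analytic, so the measure is zero. Since $B$ is arbitrary, (i) follows.

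(ii) Fix a factor set $S$ that occurs in either representation. By Lemma S.3, some Borel set carries the laws with factor set $S$ and is null for all the others. Restrict the first coordinate in (i) to this set. We find that $S=S_k=S'_j$ for some $k$ and $j$, and that
$$\omega_k\,\mu_k\otimes\kappa_k=\omega'_j\,\mu_j'\otimes\kappa_j'.$$
Taking total masses and marginals proves (ii).

(iii) Given $k$, choose a large $\lambda\in\mathcal C\cap\Lambda$ with $\hat\kappa_k(\lambda)\ne0$, and restrict (S.5) in the same way. Then $S_k=S_j'$ for some $j$. The probability measures $\mu_k$ and $\mu_j'$ are proportional, and hence equal. Exchanging the two representations completes the proof. ∎

### S.3.2 Proof of Proposition 4.3

Write $\mathbb R^{2q+2}=E_1\oplus E_2$ as an orthogonal sum of two subspaces of dimension $q+1$. Let $\mu_i$ be uniform on $\mathbb P(E_i)$. These are geodesic factor laws with disjoint factor sets.

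The component of $\mu_i$ in the spherical harmonics of degree $2j$ is invariant under $O(E_1)\times O(E_2)$. It is therefore a multiple of the $j$th orthogonal polynomial in $|x_1|^2-|x_2|^2$. Exchanging $E_1$ and $E_2$ multiplies this polynomial by $(-1)^j$. So the components of $\mu_1$ and $\mu_2$ differ by that sign.

Let $D_j$ and $\varphi_j$ be the dimension and the spherical function of this space of harmonics. Let $\kappa_\pm$ have density $\sum_{j\geq0}(\pm\epsilon)^jD_j\varphi_j$ with respect to the uniform law. For small $\epsilon>0$, these are smooth positive probability densities. Their transforms $(\pm\epsilon)^j$ never vanish, so both laws are rich. Comparing components gives $\mu_1*\kappa_+=\mu_2*\kappa_-$. ∎

## S.4 Proofs for Section 4.3

In this section $\mathcal M=\mathbb R^{m_0}\times\mathcal M_0$. We realize it as a totally geodesic family of SPD matrices, up to a scaling of the metric on each factor. Then $\mathrm{Exp}$ and $\mathrm{Log}$ are given by matrix exponentials and logarithms.

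### S.4.1 Independence of Gaussian factor laws

**Lemma S.4.** *For distinct $\eta_i$, the laws $\mu_{\eta_i}$ are linearly independent.*

*Proof.* Take a nontrivial relation with the fewest terms. It has at least two. By Lemma S.3, all its terms have the same factor set $S$, which must have positive dimension.

For $x\in S$, put
$$v_i=\mathrm{Log}_{\alpha_i}x\in W_i,\qquad F_i=\tfrac12\langle\Sigma_i^{-1}v_i,v_i\rangle,\qquad J_i=\det(\partial v_i/\partial v_1).$$
In the coordinate $v_1$, the relation reads
$$
\sum_ic_iJ_ie^{-F_i}=0,\qquad c_i\ne0. \tag{S.6}
$$

**Step 1.** Let $\mathcal R$ be the real algebra of analytic functions generated by the coordinates of the $v_i$ and all their partial derivatives. Let $\mathcal F$ be its fraction field. The functions $e^{-F_i}$ have logarithmic derivatives in $\mathcal F$.

Functions with this property that are pairwise nonproportional over $\mathcal F$ are linearly independent over $\mathcal F$. To see this, divide a shortest relation by its first term and differentiate. The resulting relation is shorter, so all the ratios of terms are constant, which is a contradiction.

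Each proportionality class in (S.6) therefore sums to zero. By minimality there is only one class, so $e^{F_i-F_j}\in\mathcal F$ for all $i,j$.

**Step 2.** Consider a ray $v_1=tu$. Along it, the entries of the matrix $x$ are linear combinations of real exponentials $e^{\nu t}$. The derivatives of $x$ in $v_1$ are such combinations whose coefficients are Laurent polynomials in $t$. The matrix logarithm and its derivatives are linear combinations of $1$ and the logarithms of the eigenvalues, with semialgebraic coefficients.

By Miller (1994), a function of $z$ that is definable in the real field with restricted analytic functions and real powers is either eventually zero or asymptotic to some $cz^r$. With $z=e^t$, the logarithm of each eigenvalue is thus $rt$ plus a definable function of $z$. For large $t$, every element of $\mathcal R$ is then a Laurent polynomial in $t$ with definable coefficients. So it is either zero on the ray or asymptotic to some $ct^ke^{rt}$.

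A nonzero analytic function vanishes identically on only a null set of rays. Step 1 therefore gives $F_i-F_j=O(t)$ on almost every ray.

Let $\partial S$ be the set of limit points of $S$ in the visual boundary. For $\xi\in\partial S$, let $u$ be the unit vector at $\alpha_i$ that points to $\xi$. As $x\to\xi$ in $S$,
$$F_i(x)/d(x,\alpha_i)^2\to a_i(\xi):=\tfrac12\langle\Sigma_i^{-1}u,u\rangle .$$
The functions $a_i$ are continuous and agree on a dense set, so they all equal one function $a$. The triple $(S,a,\alpha_i)$ determines $\Sigma_i$. Hence the points $\alpha_i$ are distinct.

**Step 3.** Let $Y$ be the closed set of points $b\in S$ for which $s_b$ preserves both $S$ and $a$. It contains every $\alpha_i$.

Given $b\ne b'$ in $Y$, let $(g_t)$ be the transvections along the geodesic through them. The set of $t$ for which $g_t$ preserves $(S,a)$ is a subgroup of $\mathbb R$. It is nontrivial, since $s_{b'}s_b$ is such a transvection. It is definable in the real exponential field, so it is a finite union of points and intervals (Wilkie, 1996). Hence it is all of $\mathbb R$.

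Thus $Y$ contains the whole geodesic through any two of its points. It is therefore a complete totally geodesic submanifold.

For $b\in Y$ and $u\in T_bY$, put $Q_b(u)=|u|^2a(\xi_u)$, where $\xi_u$ is the endpoint of the ray in direction $u$. At each $\alpha_i$ this is a positive definite quadratic form. The transvections above preserve $Q$, and their differentials are parallel transports. So $Q$ is a parallel Riemannian metric on $Y$, with the same geodesics as the induced metric. Two points are joined by only one geodesic, and therefore $F_i=d_Q(\alpha_i,\cdot)^2$ on $Y$.

Each $F_i-F_j$ with $i\ne j$ is a nonzero analytic function on $Y$. We can thus choose $b\in Y$ so that the numbers $d_Q(b,\alpha_i)$ are distinct. Relabel so that $\alpha_1$ is the farthest from $b$. On the ray $x(t)$ from $b$ through $\alpha_1$, the triangle inequality gives
$$F_i-F_1\ge ct\qquad\text{for }i\ne1\text{ and large }t.$$

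**Step 4.** For $\zeta\in T_x\mathcal M$, let $\|\zeta\|_\alpha$ be the least norm of an element of the transvection Lie algebra whose Killing field equals $\zeta$ at $x$. The algebra carries the Euclidean norm given by its Cartan decomposition at $\alpha$.

Decompose $\zeta=\sum_\nu\zeta_\nu$ according to the eigenvalues $-\nu^2$ of the Jacobi operator of $\mathrm{Log}_x\alpha$. The Jacobi equation gives
$$
\|\zeta\|_\alpha^2=\sum_\nu\frac{|\zeta_\nu|^2}{\cosh2\nu},\qquad|d\,\mathrm{Log}_\alpha\,\zeta|^2=\sum_\nu\frac{\nu^2|\zeta_\nu|^2}{\sinh^2\nu}.
$$
Hence $\|\zeta\|_\alpha\le|d\,\mathrm{Log}_\alpha\,\zeta|\le C(1+d(x,\alpha))\|\zeta\|_\alpha$.

The norms $\|\cdot\|_{\alpha_i}$ are equivalent uniformly in $x$, because they come from norms on one finite-dimensional algebra. So $|J_i/J_1|$ grows at most polynomially along $x(t)$. By Step 3, the first term of (S.6) dominates all the others, which is a contradiction. ∎

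### S.4.2 First-order variations

Near a point where $\Sigma$ has rank $q$, the parameters $\eta$ form a manifold, and $V$ can be chosen smoothly. Write $\partial_{\dot\eta}\mu_\eta$ for the derivative of $\mu_\eta$ along a tangent vector $\dot\eta$. It acts on $C^1$ functions that grow at most exponentially, together with their gradients.

For $\tau\in\mathbb R^{m_0}$ and a function $u$ on $\mathcal M_0$, put $u^\tau(s,y)=e^{i\langle\tau,s\rangle}u(y)$.

**Lemma S.5.** *(i) For fixed $\tau$, the maps $u\mapsto\mu_\eta(u^\tau)$ and $u\mapsto\partial_{\dot\eta}\mu_\eta(u^\tau)$ are given by layers over the projection of $\mu_\eta$ to $\mathcal M_0$. This projection is $q$-thin.*

*(ii) Let the $\eta_k$ have rank $q$ and distinct factor sets. Suppose that*
$$\sum_k(c_k\mu_{\eta_k}+a_k\partial_{\dot\eta_k}\mu_{\eta_k})=0,\qquad c_k\in\mathbb C,\quad a_k\in\mathbb C\setminus\{0\}.$$
*Then $c_k=0$ and $\dot\eta_k=0$ for all $k$.*

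*Proof.* (i) Use bars for projections to $\mathcal M_0$. The projected law is the Gaussian factor law of $y(z)=\mathrm{Exp}_{\bar\alpha}(\bar Vz)$. Both functionals have the form
$$\mathbb E\big[f(z)\,u(y(z))+\langle X(z),\nabla u(y(z))\rangle\big].$$
Here $f$ and $X$ are smooth, and they and their derivatives grow at most exponentially.

Integrate out $\ker\bar V$, and then remove the tangential part of $X$ by integration by parts. The differential of $\mathrm{Exp}_{\bar\alpha}$ does not shrink vectors, so the new coefficients still grow at most exponentially. They form a layer.

(ii) The same computation on $\mathcal M$ shows that the $k$th summand is a layer with smooth coefficients on the closed submanifold $S_k$. It vanishes away from the other factor sets, which are nowhere dense in $S_k$. So each summand vanishes. Testing against $1$ gives $c_k=0$, and hence $\partial_{\dot\eta_k}\mu_{\eta_k}=0$.

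Now drop the index, and differentiate the identity $\int\mathrm{Log}_\alpha x\,\mu_\eta(dx)=0$. We obtain
$$\int\mathrm{Hess}_\alpha\big(\tfrac12d^2(\cdot,x)\big)\dot\alpha\ \mu_\eta(dx)=0.$$
This Hessian is at least the identity in nonpositive curvature, so $\dot\alpha=0$. Differentiating $\Sigma=\int(\mathrm{Log}_\alpha x)^{\otimes2}\mu_\eta(dx)$ then gives $\dot\Sigma=0$. ∎

### S.4.3 Proof of Theorem 4.4

Part (i) follows from Theorem 4.2(i) and Lemma S.4.

For the other parts, note that $\kappa^\sigma$ is the product of a Euclidean Gaussian and the Riemannian Gaussian $\kappa_0^\sigma$ on $\mathcal M_0$. For $u\in\mathcal E_\lambda$, formula (3) gives
$$
P_\Upsilon(u^\tau)=\sum_k\omega_k\,b_{\sigma_k}(\tau,\lambda)\,\mu_{\eta_k}(u^\tau),\qquad b_\sigma(\tau,\lambda)=e^{-\sigma^2|\tau|^2/2}\,\hat\kappa_0^\sigma(\lambda). \tag{S.7}
$$

**Claim.** For finitely many values of $\sigma$, let $T_\sigma$ and $T'_\sigma$ be linear combinations of Gaussian factor laws and their first derivatives. Suppose that
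$$\sum_\sigma\big(b_\sigma T_\sigma+\partial_\sigma b_\sigma\,T_\sigma'\big)(u^\tau)=0$$
for all $\tau$, all $\lambda$ and all $u\in\mathcal E_\lambda$. Then every $T_\sigma$ and $T'_\sigma$ is zero.

To prove the claim, fix $\tau$. By Lemma S.5(i) and Theorem 4.1, the identity holds for every $u\in C_c^\infty(\mathcal M_0)$ once $\lambda\in\mathcal C$ is large.

The functions $b_\sigma(\tau,\cdot)$ and $\partial_\sigma b_\sigma(\tau,\cdot)$ are real-analytic. They are linearly independent, because the profiles $e^{-r^2/2\sigma^2}$ and $r^2e^{-r^2/2\sigma^2}$ are. So they are linearly independent on every open set. Hence $T_\sigma(u^\tau)=T_\sigma'(u^\tau)=0$ for all $\sigma$, $u$ and $\tau$. Fourier inversion in $\tau$ proves the claim.

(ii) If $P_\Upsilon=P_{\Upsilon'}$, apply the claim to the difference of the two sums (S.7). For every $\sigma$ it gives
$$\sum_{k:\,\sigma_k=\sigma}\omega_k\mu_{\eta_k}=\sum_{j:\,\sigma_j'=\sigma}\omega_j'\mu_{\eta_j'}.$$
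Lemma S.4 completes the proof.

(iii) We use the compactness argument familiar from Ho and Nguyen (2016). Suppose that $\epsilon_n=\delta(\Upsilon_n,\Upsilon^*)>0$ and $\|P_{\Upsilon_n}-P_{\Upsilon^*}\|_{\rm TV}/\epsilon_n\to0$. By compactness and (ii), $\Upsilon_n\to\Upsilon^*$ after relabeling. In a chart and along a subsequence,
$$(\Upsilon_n-\Upsilon^*)/\epsilon_n\to\{\dot\omega_k,\dot\eta_k,\dot\sigma_k\}_{k=1}^K\ne0 .$$

Each $u^\tau$ with $u\in\mathcal E_\lambda$ is bounded. The derivative of (S.7) in this direction therefore vanishes. For every $\sigma$, the claim gives
$$
\sum_{k:\,\sigma_k^*=\sigma}\big(\dot\omega_k\mu_{\eta_k^*}+\omega_k^*\partial_{\dot\eta_k}\mu_{\eta_k^*}\big)=0,\qquad\sum_{k:\,\sigma_k^*=\sigma}\omega_k^*\dot\sigma_k\,\mu_{\eta_k^*}=0 .
$$
By Lemmas S.5(ii) and S.3, the direction is zero. This is a contradiction. ∎

### S.4.4 Proof of Theorem 4.5

By (3),
$$\tilde P_t=\sum_ka_k^*(t)\,\tilde\mu_{\eta_k^*,t},\qquad a_k^*(t)=\omega_k\hat\kappa_k(t\rho).$$
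Since $|a_k^*|\le1$, we have $D(\boldsymbol\eta^*;P)=0$.

Each $a_k^*$ is holomorphic on the strip $|\operatorname{Im}t|<1$ and continuous on its closure, and $a_k^*(i)=\omega_k>0$. Its real zeros are therefore isolated. Recall also that $\tilde T_t=0$ if and only if $T$ annihilates $\mathcal E_{t\rho}$.

**Step 1: zeros of the contrast.** Suppose that $D(\boldsymbol\eta;P)=0$, where $\boldsymbol\eta$ has any length and all its ranks are below $\ell/2$. For almost every large $t$, Theorem 4.1 gives
$$\sum_ka_k^*(t)\mu_{\eta_k^*}=\sum_ja_j\mu_{\eta_j}$$
for some coefficients $a_j$, and all $a_k^*(t)$ are nonzero. By Lemma S.4, every $\eta_k^*$ occurs among the $\eta_j$.

**Step 2: a linear lower bound.** We show that $D(\boldsymbol\eta;P)\ge c\,\delta(\boldsymbol\eta,\boldsymbol\eta^*)$ on $\Theta_{K,q}$. Otherwise there are $\boldsymbol\eta_n$ with $\epsilon_n=\delta(\boldsymbol\eta_n,\boldsymbol\eta^*)>0$ and $D(\boldsymbol\eta_n;P)/\epsilon_n\to0$.

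The contrast is continuous, so Step 1 gives $\boldsymbol\eta_n\to\boldsymbol\eta^*$ after relabeling. Along a subsequence, $(\boldsymbol\eta_n-\boldsymbol\eta^*)/\epsilon_n\to\dot{\boldsymbol\eta}\ne0$, and the integrand of $D^2/\epsilon_n^2$ tends to $0$ for almost every $t$.

Fix such a $t$ with all $a_k^*=a_k^*(t)$ nonzero. Take it so large that Theorem 4.1 applies to the span of the $\mu_{\eta_k^*}$ and their first derivatives. The minimizing coefficients $a_{n,k}$ satisfy
$$
\sum_k\frac{a_{n,k}-a_k^*}{\epsilon_n}\,\tilde\mu_{\eta_{n,k},t}+\sum_ka_k^*\,\frac{\tilde\mu_{\eta_{n,k},t}-\tilde\mu_{\eta_k^*,t}}{\epsilon_n}\to0\quad\text{in }L^2(H).
$$
The second sum converges, and the vectors $\tilde\mu_{\eta_k^*,t}$ are linearly independent. So the coefficients of the first sum are bounded, and along a subsequence they converge to some $c_k$.

It follows that $\sum_k(c_k\mu_{\eta_k^*}+a_k^*\partial_{\dot\eta_k}\mu_{\eta_k^*})$ annihilates $\mathcal E_{t\rho}$. Theorem 4.1 and Lemma S.5 give $\dot{\boldsymbol\eta}=0$, which is a contradiction.

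**Step 3: sampling error.** Let $\Delta_n$ be the norm of $\tilde P_n-\tilde P$ in $L^2(e^{-t}dt\,dh)$. The vector $\tilde P_n$ is an average of $n$ independent vectors of norm at most one with mean $\tilde P$. Hence $\mathbb E\Delta_n^2\le1/n$.

The contrast is a distance to a set in this Hilbert space, so $|D(\boldsymbol\eta;P_n)-D(\boldsymbol\eta;P)|\le\Delta_n$. Therefore
$$c\,\delta(\hat{\boldsymbol\eta},\boldsymbol\eta^*)\le D(\hat{\boldsymbol\eta};P)\le D(\boldsymbol\eta^*;P_n)+\Delta_n\le2\Delta_n ,$$
which proves the risk bound.

Finally, the true pair $(K,q)$ passes the selection threshold whenever $\Delta_n\le\sqrt{\log n/n}$. This event has probability tending to one. Only finitely many admissible pairs precede $(K,q)$. For each of them, Step 1 and compactness show that the minimum of $D(\cdot\,;P)$ is positive. So each of them fails the threshold with probability tending to one. ∎
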